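# Null Controllability for Wave Equations with Rough Memory and a Fixed Control Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the wave equation with a memory term $\int_0^tM(t,s)y(s)\,ds$, where $M$ is continuous. We ask an $L^2$ control to cancel the displacement, the velocity and the memory at time $T$. For smooth non-vanishing kernels this has been achieved by moving the control region. We show that a fixed region, satisfying the Geometric Control Condition in time $T_0$, is enough when $M(T,\cdot)$ has a suitable singularity with long enough regular intervals on both sides. One corner will do, and for some positive Lipschitz kernels the solution then stays at rest forever.

We also prove matching lower bounds when $M(T,0)\ne0$ and the region is not dense. For data in $(H^2\cap H_0^1)\times H_0^1$, a fixed region never suffices if $M(T,\cdot)\in H^{3/2}$, whereas for each $T>3T_0/2$ it suffices for some positive kernel of class $C^{3/2}$. For data of finite energy the threshold is $1/2$. If $M(T,\cdot)$ is absolutely continuous and a segment of length $\ell$ avoids the closure of the region, then $T\ge3\ell/2$ is necessary. This bound is sharp for the complement of a ball.

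**2020 Mathematics Subject Classification.** 93B05, 93B07, 35L05, 45K05.

**Key Words.** Wave equation with memory, memory-type null controllability, fixed control region, rough kernel, minimal time, Titchmarsh's theorem.

## 1. Introduction

We are concerned with the controlled wave equation

$$
\begin{cases}
y_{tt}-\Delta y+\displaystyle\int_0^tM(t,s)y(s)\,ds=\mathbf 1_\omega u&\text{in }(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
y(0)=y_0,\quad y_t(0)=y_1&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

The set $\Omega\subset\mathbb R^d$ is a bounded, connected, smooth domain, and the kernel $M$ is real and continuous on $[0,T]^2$. The control $u\in L^2((0,T)\times\omega)$ acts on a nonempty open set $\omega\subset\Omega$ that does not depend on time. We write $m(s)=M(T,s)$ throughout. Following Lü, Zhang and Zuazua [13], we want to achieve

$$
y(T)=y_t(T)=0,\qquad\int_0^Tm(s)y(s)\,ds=0.\tag{1.2}
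$$

In [13], (1.2) is achieved for all data in $(H^2\cap H_0^1)\times H_0^1$. The assumptions there are that $M\in C^3$, that $M(t,0)M(T,t)$ never vanishes, and that the control region moves so as to meet every ray and sweep all of $\Omega$. Its authors also assert that the region has to move, and explain this for $M\equiv1$ by the presence of rays of speed zero. They leave continuous kernels as an open problem.

We show that for continuous kernels the need to move can disappear, and we determine how far this goes. For the data considered in [13], our results are the following.

i) A fixed region satisfying the Geometric Control Condition (GCC) in time $T_0$ suffices if $m$ is piecewise $C^2$ with one corner, and this corner cuts $(0,T)$ into intervals longer than $T_0$ and $T_0/2$. This is a special case of a criterion on the Fourier transform of $m''$.

ii) If $m(0)\neq0$ and $\omega$ is not dense, controllability fails whenever $m\in H^{3/2}(0,T)$. Under the GCC, and for $T>3T_0/2$, it holds for some positive $m\in C^{3/2}$.

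iii) If $m$ is absolutely continuous, $m(0)\ne0$, and $\Omega\setminus\overline\omega$ contains a closed segment of length $\ell$, then controllability requires $T\ge3\ell/2$. The constant $3/2$ is optimal.

In particular, the assertion of [13] is true for non-dense regions and all kernels covered by its main theorem, but it fails for some positive Lipschitz kernels.

Fixed controls have long been used for equations with memory when only the first two conditions in (1.2) are imposed; see for instance [11]. Ivanov and Pandolfi [10] showed that reaching rest is a different matter. Romanov and Shamaev [14] reach it for sums of exponentials, with a control distributed over the whole domain. Moving controls were used for viscoelasticity in [4], and the memory-type notion comes from [5]. After [13], they were applied to second-order memory [2] and to fractional waves [3]. For heat equations, the need to cover the domain is established in [17] for analytic kernels, and in [16] for smooth kernels under non-vanishing conditions. We know of no earlier result giving (1.2) for (1.1) with a non-vanishing kernel and a fixed, non-dense region.

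Our proof passes through an inverse source problem. Yamamoto [18] reduced such problems to observability by inverting a convolution in time. In [6], a source is recovered from late observations when the Fourier transform of its time factor does not vanish at the eigenfrequencies. In both works the initial state is known, whereas here it has to be recovered together with the source.

Let $A=-\Delta$ with Dirichlet boundary conditions and $\Lambda=A^{1/2}$. For $s\in\mathbb R$, let $\mathcal H_s$ be the usual scale of spaces with norms $|f|_s=\|\Lambda^sf\|_{L^2(\Omega)}$. Thus $\mathcal H_1=H_0^1$ and $\mathcal H_2=H^2\cap H^1_0$. System (1.1) is well posed in $\mathcal H_1\times\mathcal H_0$ [13, Proposition 1.1].

**Definition 1.1.** Let $0\le\sigma\le1$. System (1.1) is *$\sigma$-controllable* if for every $(y_0,y_1)\in\mathcal H_{1+\sigma}\times\mathcal H_\sigma$ some $u\in L^2((0,T)\times\omega)$ yields (1.2).

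The case $\sigma=1$ is the memory-type null controllability of [13]. The case $\sigma=0$ is stronger and covers all data of finite energy.

We denote the norm of $L^2(0,T;\mathcal H_s)$ by $\|\cdot\|_s$ and that of $L^2((0,T)\times\omega)$ by $\|\cdot\|_\omega$. Solutions may be complex valued. We put $\langle\tau\rangle=(1+\tau^2)^{1/2}$ and $\hat g(\tau)=\int e^{-i\tau t}g(t)\,dt$, and we use Peetre's inequality $\langle\tau+\xi\rangle\le\sqrt2\langle\tau\rangle\langle\xi\rangle$ freely. Finally,

$$
\mathcal Kp(t)=\int_t^TM(s,t)p(s)\,ds,\qquad e_s(v;t)=|v(t)|_s+|v_t(t)|_{s-1}.
$$

Section 2 describes the kernels, and Section 3 states the main results. Section 4 reduces the adjoint system to a wave equation with a singular source. Sections 5 and 6 prove the two theorems. Section 7 lists open problems, and two routine proofs are left to the Appendix.

## 2. Singularities of the memory kernels

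We begin with a computation that serves only as motivation. Let $m''=b+c\,\delta_{t_*}$ with $b\in L^1(0,T)$, and suppose that (1.2) holds. Multiplying (1.1) by $m(t)$ and integrating in time gives

$$
c\,y(t_*)+\int_0^T(b+\mathcal Km)(t)\,y(t)\,dt=m(0)y_1-m'(0)y_0\quad\text{in }\Omega\setminus\overline\omega.
$$

A time average of a high-frequency wave is small. So if $c=0$, the control has almost no effect on the left side at high frequencies. If $c\ne0$, the identity essentially prescribes the displacement at time $t_*$, and waves sent from $\omega$ can produce this displacement.

The following two conditions describe singularities that act like a corner.

**(K1)** We have $m''=b+\mu$ in $\mathcal D'(0,T)$, where $b\in L^1(0,T)$, and $\mu$ is a real distribution supported in $[t_1,t_2]\subset(0,T)$ with $|\hat\mu(\tau)|\le C\langle\tau\rangle^{1-\sigma}$. The case $t_1=t_2$ is allowed.

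**(K2)** There are $c,\rho>0$ such that every closed interval of length $\rho$ contains a point $\tau$ with $|\hat\mu(\tau)|\ge c\langle\tau\rangle^{1-\sigma}$.

Condition (K2) is a version, with bounded gaps and a fixed exponent, of Ehrenpreis's slow decrease condition [8].

**Example 2.1 (corners).** If $\mu$ is a finite measure with an atom at $t_*$, then (K1) and (K2) hold with $\sigma=1$. Indeed, $\hat\mu$ is bounded, and for all $N$,

$$
\Big|\frac1\rho\int_N^{N+\rho}e^{i\tau t_*}\hat\mu(\tau)\,d\tau-\mu(\{t_*\})\Big|\le\int_{s\ne t_*}\min\Big\{1,\frac2{\rho|s-t_*|}\Big\}\,d|\mu|(s).
$$

The right side tends to $0$ as $\rho\to\infty$.

We write $\mathcal C^\alpha$ for the Hölder–Zygmund class, which is the usual Hölder class when $\alpha$ is not an integer.

**Example 2.2 (kernels of critical regularity).** Let $0\le\sigma\le1$ and $0<t_1<t_2<T$. We construct a positive $m\in\mathcal C^{1/2+\sigma}$ satisfying (K1) and (K2).

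The Rudin–Shapiro signs $\epsilon_n=\pm1$ satisfy $|\sum_{n=1}^N\epsilon_ne^{ins}|\le5\sqrt N$ for all $N$ and $s$ [15]. Put

$$
E(s)=\sum_{n\ge1}\epsilon_nn^{-1-\sigma}\cos ns.
$$

By summation by parts, the sum over $2^j\le n<2^{j+1}$ is uniformly $O(2^{-j(1/2+\sigma)})$. Hence $E\in\mathcal C^{1/2+\sigma}$.

Take a real $\zeta\in C_c^\infty(t_1,t_2)$ with $\int\zeta=1$, and then $\lambda$ so large that $\sum_{n\ne0}(1+|n|)^2|\hat\zeta(\lambda n)|\le\frac12$. Let

$$
m(s)=1+a\,\zeta(s)E(\lambda s),
$$

where $a>0$ is small enough to make $m$ positive. For $\mu=m''$ we have

$$
\hat\mu(\tau)=-\frac{a\tau^2}2\sum_{n\ne0}\epsilon_{|n|}\,|n|^{-1-\sigma}\,\hat\zeta(\tau-\lambda n),
$$

which gives (K1). At $\tau=\lambda j$ with $j\neq0$, the term $n=j$ is at least twice as large in modulus as the rest of the sum, because $|j/n|\le1+|j-n|$. So $|\hat\mu(\lambda j)|\ge\frac14a\lambda^2|j|^{1-\sigma}$, which gives (K2).

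## 3. GCC and the main results

As in [13], the adjoint system is

$$
p_{tt}+Ap+\mathcal Kp+m(t)q=0,\qquad(p(T),p_t(T),q)\in\mathcal H_0\times\mathcal H_{-1}\times\mathcal H_0,\tag{3.1}
$$

where $q$ does not depend on time. For $\sigma=1$, the next statement is [13, Proposition 3.1]. A proof is given in the Appendix.

**Proposition 3.1.** *System (1.1) is $\sigma$-controllable if and only if there is $C$ such that all solutions of (3.1) satisfy*

$$
e_{-\sigma}(p;0)\le C\|p\|_\omega.\tag{3.2}
$$

Solutions of $v_{tt}+Av=0$ will be called free waves. We use the GCC only through the following property.

**(GC)** There is a nonempty open set $\omega_0\subset\omega$ with $\operatorname{dist}(\omega_0,\Omega\setminus\omega)>0$ such that all free waves satisfy $e_0(v;0)\le C\|v\|_{L^2((0,T_0)\times\omega_0)}$.

Suppose that $\omega$ is the trace on $\Omega$ of an open set that every generalized ray meets in time less than $T_0$, and that no ray has contact of infinite order with $\partial\Omega$. Then (GC) holds by [1], since the condition on rays survives a small shrinking of the open set.

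Our first result gives controllability from a fixed region.

**Theorem 3.1.** *Let $M$ be continuous and $0\le\sigma\le1$. Assume (GC), (K1), (K2) and*

$$
\max\{t_1,T-t_2\}>T_0,\qquad\min\{t_1,T-t_2\}>T_0/2.\tag{3.3}
$$

*Then (1.1) is $\sigma$-controllable.*

The second result gives the lower bounds. Write $\delta_h^2m(s)=m(s+h)-2m(s)+m(s-h)$.

**Theorem 3.2.** *Let $M$ be continuous with $m(0)\ne0$, and let $0\le\sigma\le1$. Suppose that $\Omega\setminus\overline\omega$ contains a closed segment of length $\ell>0$, and that (1.1) is $\sigma$-controllable. Then:*

i) *$\displaystyle\liminf_{h\to0^+}\,h^{-1-2\sigma}\int_h^{T-h}|\delta_h^2m(s)|^2\,ds>0$. In particular, $m\notin H^{1/2+\sigma}(0,T)$.*

ii) *If (K1) holds, then so does (K2).*

iii) *If $m$ is absolutely continuous, then $T\ge3\ell/2$.*

iv) *If $m''=b+c\,\delta_{t_*}$ with $b\in L^1(0,T)$ and $0<t_*<T$, then $\max\{t_*,T-t_*\}\ge\ell$ and $\min\{t_*,T-t_*\}\ge\ell/2$.*

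Together, the two theorems give three sharp statements.

**Corollary 3.1 (critical regularity).** *Assume (GC), $T>3T_0/2$, and that $\omega$ is not dense in $\Omega$. For each $\sigma\in[0,1]$ there is a positive $m\in\mathcal C^{1/2+\sigma}$ such that (1.1) is $\sigma$-controllable for every continuous $M$ with $M(T,\cdot)=m$. No kernel with $m(0)\ne0$ and $m\in H^{1/2+\sigma}(0,T)$ gives $\sigma$-controllability.*

*Proof.* Use Example 2.2 with $T_0/2<t_1<t_2<T-T_0$, and Theorem 3.2 i). ∎

Since $\mathcal C^\alpha\subset H^s(0,T)$ for $s<\alpha$, the threshold is $1/2+\sigma$ in both the Hölder and the Sobolev scale.

**Corollary 3.2 (corners).** *Assume (GC) and that $\omega$ is not dense in $\Omega$. Let $m(0)\ne0$, and let $m''$ be a finite measure whose singular part is supported in an interval $[t_1,t_2]$ satisfying (3.3). Then (1.1) is $1$-controllable if and only if $m\notin C^1([0,T])$.*

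*Proof.* If $m\notin C^1$, then $m''$ has an atom and Example 2.1 applies. If $m\in C^1$, then $\sup|\delta_h^2m|=o(h)$ and $\int|\delta_h^2m|=O(h^2)$, so the condition in Theorem 3.2 i) fails. ∎

**Corollary 3.3 (minimal time).** *Let $\omega=\Omega\setminus K$, where $K\subset\Omega$ is a closed ball of diameter $\ell_0$. Consider the times $T$ for which (1.1) is $1$-controllable for some continuous kernel with $m$ absolutely continuous and $m(0)\ne0$. Their infimum is $3\ell_0/2$.*

*Proof.* Here (GC) holds for every $T_0>\ell_0$. The shape of $\partial\Omega$ is irrelevant, because one can cut the wave off inside $\omega_0$ and apply [1] in a large ball. Now use Corollary 3.1 and Theorem 3.2 iii). ∎

**Remark 3.1.** Assume (GC), $t_*>T_0/2$ and $T>t_*+T_0$. Theorem 3.1 applies with $\sigma=1$ to the kernels

$$
M(t,s)=1+|s-t_*|\qquad\text{and}\qquad M(t,s)=k(t-s),\quad k(r)=e^{-r}+(t_*-r)_+.
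$$

The function $k$ is positive, decreasing, convex and integrable on $(0,\infty)$. The first kernel does not depend on $t$, so (1.2) implies that $y(t)=0$ for all $t\ge T$ once the control is switched off [13, Section 2]. If $\omega$ is not dense, Theorem 3.2 i) shows that neither kernel allows any $\sigma<1$.

## 4. Reduction to a wave equation with a singular source

The following lemma, proved in the Appendix, requires only the continuity of $M$.

**Lemma 4.1.** *Let $a\in L^1(0,T)$ and $\varepsilon>0$. The solution of*

$$
r_{tt}+Ar+\mathcal Kr=a(t)f+\Theta,\qquad r(T)=r_t(T)=0,
$$

*satisfies $\max_te_0(r;t)\le\varepsilon|f|_{-1}+C_\varepsilon(|f|_{-2}+\|\Theta\|_{-1})$, with $C_\varepsilon$ independent of $f$ and $\Theta$.*

In the rest of this section we assume (K1) and put $\beta=1-\sigma$. Given a solution of (3.1), let $f=A^{-1}q$ and $w=p+m(t)f$. Then

$$
w_{tt}+Aw+\mathcal Kw=(\mu+b+\mathcal Km)f.
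$$

By (K1), $m$ is $C^1$ near $0$ and near $T$. We may therefore label the solutions of (3.1) by

$$
X=(w(T),w_t(T),f)\in\mathcal D:=\mathcal H_0\times\mathcal H_{-1}\times\mathcal H_2,
$$

and we use the norms $|X|_s=e_s(w;T)+|f|_{s-\sigma}$. Let $z$ solve

$$
z_{tt}+Az=\mu f\tag{4.1}
$$

with the same Cauchy data as $w$ at time $T$, and put $r=w-z$. Thus

$$
p=z-m(t)f+r.\tag{4.2}
$$

The term $m(t)f$ is the non-propagating component of [13]. Equation (4.1) says that it emits waves whenever $m$ is singular.

**Lemma 4.2.** *For $s\in\mathbb R$ and $\varepsilon>0$, and whenever the norms of $X$ involved are finite,*

$$
|X|_s\asymp\|z\|_s+|f|_{s-\sigma}\asymp e_s(z;0)+|f|_{s-\sigma},\tag{4.3}
$$

$$
\max_te_0(r;t)\le\varepsilon|X|_0+C_\varepsilon|X|_{-1},\tag{4.4}
$$

$$
e_{-\sigma}(p;0)\le C|X|_0,\qquad\|p\|_{s-1}\le C|X|_s.\tag{4.5}
$$

*Proof.* Fix $\vartheta\in C_c^\infty(-1,T+1)$ equal to $1$ on $[0,T]$, and put

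$$
W(t)=\mathbf 1_{\{t>0\}}\,\vartheta(t)\,\Lambda^{-1}\sin(t\Lambda)f.
$$

If $\xi$ is an eigenvalue of $\Lambda$, the function $\mathbf 1_{\{t>0\}}\vartheta(t)\sin\xi t$ has norm $O(1)$ in $L^2(\mathbb R)$ and $O(\xi)$ in $H^1(\mathbb R)$. Its norm in $H^\beta(\mathbb R)$ is therefore $O(\xi^\beta)$. With (K1), this gives

$$
\|\mu*W\|_{L^2(\mathbb R;\mathcal H_s)}\le C\|W\|_{H^\beta(\mathbb R;\mathcal H_s)}\le C|f|_{s-\sigma}.\tag{4.6}
$$

The function $\mu*W$ solves (4.1) for $t<T+t_1$ and vanishes for $t<t_1$. Hence

$$
z=v+\mu*W\quad\text{on }[0,T],\tag{4.7}
$$

where $v$ is the free wave that coincides with $z$ on $[0,t_1)$. So $\|z\|_s\le C(e_s(z;0)+|f|_{s-\sigma})$. Reversing time gives the same bound with $e_s(z;T)$.

Conversely, on any fixed interval $J$, the norm of a free wave in $L^2(J;\mathcal H_s)$ is equivalent to $e_s$. Since $z$ is free on $(0,t_1)$ and on $(t_2,T)$, we get $e_s(z;0)+e_s(z;T)\le C\|z\|_s$. This proves (4.3).

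Next, $r$ has zero Cauchy data at $T$ and satisfies

$$
r_{tt}+Ar+\mathcal Kr=(b+\mathcal Km)f-\mathcal Kz.
$$

Lemma 4.1 and (4.3) give (4.4). Then (4.2) gives (4.5) for $s=0$. The other values of $s$ follow because all the equations commute with $\Lambda$. ∎

## 5. Proof of Theorem 3.1

We assume the hypotheses of Theorem 3.1 throughout this section.

### 5.1. A stable form of Titchmarsh's theorem

The Titchmarsh–Lions theorem [9, Theorem 4.3.3] states that nonzero compactly supported distributions $\nu,V$ on $\mathbb R$ satisfy

$$
\min\operatorname{supp}(\nu*V)=\min\operatorname{supp}\nu+\min\operatorname{supp}V.
$$

We turn it into an estimate by applying it in each frequency window.

**Lemma 5.1.** *Let $0<L<T-t_2$. There is $\Phi\in C_c^\infty(-\infty,T)$, equal to $1$ near $[0,L]$, with the following property. For every $\varepsilon>0$ there is $C_\varepsilon$ such that*

$$
\|\Phi W\|^2_{H^\beta(\mathbb R;\mathcal X)}\le C_\varepsilon\|\mu*W\|^2_{L^2(0,T;\mathcal X)}+\varepsilon\|W\|^2_{H^\beta(\mathbb R;\mathcal X)}
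$$

*for every separable Hilbert space $\mathcal X$ and every $W\in H^\beta(\mathbb R;\mathcal X)$ supported in $[0,T+1]$.*

*Proof.* By summing over an orthonormal basis, we may take $\mathcal X=\mathbb C$. Put $\eta=T-t_2-L$ and $\mu_N=\langle N\rangle^{-\beta}e^{-iNt}\mu$. By (K1) and (K2), uniformly in $N\in\mathbb R$,

$$
|\hat\mu_N(\tau)|\le C\langle\tau\rangle,\qquad\max_{[0,\rho]}|\hat\mu_N|\ge c'>0.
$$

If $\zeta\in C_c^\infty$ equals $1$ near $[t_1,t_2]$, then $2\pi\hat\mu_N=\hat\zeta*\hat\mu_N$. So the derivatives of the $\hat\mu_N$ are locally uniformly bounded. By the Arzelà–Ascoli theorem, every sequence $\hat\mu_{N_k}$ has a subsequence converging locally uniformly to some $\hat\nu$. The distribution $\nu$ is nonzero and supported in $[t_1,t_2]$.

*Step 1.* We claim that

$$
\|V\|^2_{L^2(0,L+\eta)}\le C_\varepsilon\|\mu_N*V\|^2_{L^2(0,T)}+\varepsilon\|V\|^2_{H^2(\mathbb R)}\tag{5.1}
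$$

for all $N\in\mathbb R$ and all $V\in H^2(\mathbb R)$ supported in $[0,T+1+\eta]$.

Otherwise there are $N_k$ and $V_k$ with

$$
\|V_k\|_{L^2(0,L+\eta)}=1,\qquad\|V_k\|_{H^2}^2\le1/\varepsilon,\qquad\|\mu_{N_k}*V_k\|_{L^2(0,T)}\to0.
$$

Along a subsequence, $V_k\to V$ in $H^1$ and $\hat\mu_{N_k}\to\hat\nu$. By dominated convergence on the Fourier side, $\mu_{N_k}*V_k\to\nu*V$ in $L^2$. Thus $\nu*V=0$ on $(-\infty,T)$. But $V$ does not vanish identically on $(0,L+\eta)$, so

$$
\min\operatorname{supp}\nu+\min\operatorname{supp}V<t_2+L+\eta=T.
$$

This contradicts the Titchmarsh–Lions theorem.

*Step 2.* Take $\phi\in C_c^\infty(0,\eta)$ with $\int\phi=1$, and put $\Phi(s)=\int_0^{L+\eta}\phi(t-s)\,dt$. This function equals $1$ near $[0,L]$ and is supported in $(-\eta,L+\eta)$. Let

$$
V_N(t)=\int\phi(t-s)W(s)e^{-iNs}\,ds.
$$

Then $V_N(t)$ is the Fourier transform of $\phi(t-\cdot)W$ at $N$. Likewise, $\langle N\rangle^\beta(\mu_N*V_N)(t)$ is the Fourier transform of $\phi(t-\cdot)(\mu*W)$ at $N$.

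Apply (5.1) to $V_N$, multiply by $\langle N\rangle^{2\beta}$ and integrate in $N$. Plancherel's theorem gives

$$
\int_0^{L+\eta}\|\phi(t-\cdot)W\|^2_{H^\beta}\,dt\le C_\varepsilon\int_0^T\|\phi(t-\cdot)(\mu*W)\|_{L^2}^2\,dt+C\varepsilon\sum_{j=0}^2\int_0^{T+1+\eta}\|\phi^{(j)}(t-\cdot)W\|^2_{H^\beta}\,dt.
$$

The left side is at least $(L+\eta)^{-1}\|\Phi W\|^2_{H^\beta}$. The first integral on the right is at most $C\|\mu*W\|^2_{L^2(0,T)}$, because $\phi(t-s)=0$ for $s\ge t$ and $\mu*W$ vanishes for negative times. The last sum is at most $C\|W\|^2_{H^\beta}$. ∎

### 5.2. Observability of the reduced equation

**Proposition 5.1.** *Solutions of (4.1) satisfy*

$$
\|z\|_0+|f|_{-\sigma}\le C\big(\|z\|_{\omega_0}+|f|_{-\sigma-1}\big).
$$

*Proof.* The statement and the assumptions on $\mu$ are invariant under $t\mapsto T-t$. So we may assume $t_1>T_0$ and $T-t_2>T_0/2$.

In (4.7), $z=v$ on $(0,T_0)$. Hence (GC) gives

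$$
e_0(z;0)\le C\|z\|_{\omega_0},\qquad\|\mu*W\|_{\omega_0}\le\|z\|_{\omega_0}+\|v\|_0\le C\|z\|_{\omega_0}.\tag{5.2}
$$

Apply Lemma 5.1 with $L=T_0/2$ and $\mathcal X=L^2(\omega_0)$. Put $\tilde\Phi(t)=\Phi(|t|)$, which is smooth, and consider the odd function

$$
U(t)=(\Phi W)(t)-(\Phi W)(-t)=\tilde\Phi(t)\Lambda^{-1}\sin(t\Lambda)f.
$$

By (4.6) and (5.2),

$$
\|U\|_{H^\beta(\mathbb R;L^2(\omega_0))}\le C_\varepsilon\|z\|_{\omega_0}+\varepsilon|f|_{-\sigma}.\tag{5.3}
$$

For $\xi>0$ we have $|\langle\tau\rangle^\beta-\xi^\beta|\le\xi^{\beta-1}(1+|\tau\mp\xi|)$. Therefore

$$
\big\|(\langle D_t\rangle^\beta-\xi^\beta)(\tilde\Phi e^{\pm i\xi t})\big\|_{L^2(\mathbb R)}\le C\xi^{\beta-1}.
$$

Expanding $f$ in eigenfunctions, we obtain

$$
\|\langle D_t\rangle^\beta U-\Lambda^\beta U\|_{L^2(\mathbb R;\mathcal H_0)}\le C|f|_{-\sigma-1}.\tag{5.4}
$$

On $(-T_0/2,T_0/2)$, the function $\Lambda^\beta U$ is the free wave with data $(0,\Lambda^\beta f)$ at $t=0$. This interval has length $T_0$, and $|\Lambda^\beta f|_{-1}=|f|_{-\sigma}$. So (GC), conservation of energy, (5.3) and (5.4) yield

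$$
|f|_{-\sigma}\le C_\varepsilon\|z\|_{\omega_0}+C\varepsilon|f|_{-\sigma}+C|f|_{-\sigma-1}.
$$

Take $\varepsilon$ small, and conclude by (5.2) and (4.3). ∎

### 5.3. End of the proof

*Step 1: an estimate with a compact remainder.* We have $m\not\equiv0$, since otherwise $\mu=-b\in L^1$ and $\hat\mu\to0$, contrary to (K2). Choose $\theta\in C_c^\infty(0,T)$ with $\int\theta m=1$. Testing (3.1) against $\theta$ gives

$$
f=-\int_0^T\theta p\,dt-A^{-1}\int_0^T(\theta''p+\theta\,\mathcal Kp)\,dt.
$$

Hence, by (4.5),

$$
\|f\|_{L^2(\omega_0)}\le C(\|p\|_{\omega_0}+\|p\|_{-2})\le C(\|p\|_{\omega_0}+|X|_{-1}).
$$

It follows from (4.2) and (4.4) that

$$
\|z\|_{\omega_0}\le C\|p\|_{\omega_0}+C\varepsilon|X|_0+C_\varepsilon|X|_{-1}.
$$

For small $\varepsilon$, Proposition 5.1 and (4.3) now give

$$
|X|_0\le C\big(\|p\|_{\omega_0}+|X|_{-1}\big),\qquad X\in\mathcal D.\tag{5.5}
$$

*Step 2: removal of the remainder.* We use the compactness-uniqueness method of [1] and, as in [13], let $A$ act on the invisible solutions. Bounded sets for $|\cdot|_0$ are precompact for $|\cdot|_{-1}$. By (5.5), the space

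$$
\mathcal N=\{X\in\mathcal D:\ p=0\text{ on }(0,T)\times\omega_0\}
$$

is therefore finite dimensional.

We claim that $|X|_0\le C\|p\|_\omega$ on $\mathcal D$. Otherwise there are $X^k$ with $|X^k|_0=1$ and $\|p^k\|_\omega\to0$. A subsequence converges in $|\cdot|_{-1}$ to an element $X^*$ of the completion of $\mathcal D$, and $X^*\ne0$ by (5.5).

Let $0<\delta<\operatorname{dist}(\omega_0,\Omega\setminus\omega)$. For $\psi\in C_c^\infty(0,\delta)$, put

$$
S_\psi=\int\psi(s)\cos(s\Lambda)\,ds.
$$

This operator is bounded between any two spaces $\mathcal H_s$, and it commutes with (3.1). By the finite speed of propagation,

$$
\|S_\psi p^k\|_{\omega_0}\le C\|p^k\|_\omega\to0.
$$

Moreover, $S_\psi X^k\to S_\psi X^*$ in $|\cdot|_1$. By (4.5), we get $S_\psi X^*\in\mathcal N$.

As $\psi$ varies, the vectors $S_\psi X^*$ form a subspace of $\mathcal N$. It is nonzero, because $S_\psi$ can be made nonzero on any given eigenspace. It is invariant under $A$, because $AS_\psi=S_{-\psi''}$. It therefore contains an eigenvector $Y\ne0$ of $A$.

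For the solution labelled by $Y$, each $p(t)$ lies in one eigenspace of $A$ and vanishes on $\omega_0$. Eigenfunctions are analytic in $\Omega$, so $p\equiv0$. Then (3.1) gives $q=0$, and hence $Y=0$, a contradiction.

The claim and (4.5) give (3.2). Theorem 3.1 follows from Proposition 3.1. ∎

## 6. Proof of Theorem 3.2

We now assume only the hypotheses of Theorem 3.2. We write points of $\mathbb R^d$ as $(x,x')\in\mathbb R\times\mathbb R^{d-1}$, in coordinates for which the segment is $[0,\ell]\times\{0\}$. In this section $H^s$ means $H^s(\mathbb R)$ unless an interval is indicated.

### 6.1. A necessary inequality in one variable

Extend $m$ by $m(0)$ to the left of $[0,T]$ and by $m(T)$ to the right. Its derivative $n=m'$ is a real distribution in $H^{-1}$, supported in $[0,T]$. Put

$$
\varrho(\xi)^2=\int\frac{|\hat n(\tau)|^2}{\langle\tau-\xi\rangle^2}\,d\tau.
$$

The function $\varrho$ is even and satisfies

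$$
\varrho(\xi)\le C\langle\xi-N\rangle\varrho(N),\qquad|\hat n(\xi)|\le C\varrho(\xi).\tag{6.1}
$$

The second bound follows from $2\pi\hat n=\hat\zeta*\hat n$, where $\zeta\in C_c^\infty$ equals $1$ near $[0,T]$.

Fix $\eta>0$, and let

$$
I_+=[\ell-T,\eta],\qquad I_-=[\ell-\eta,T].
$$

These intervals have length $T-\ell+\eta$, and are empty if this number is negative. For $F\in C_c^\infty(0,\ell)$, define

$$
G_\pm(y)=\tfrac12\langle n,F(y\pm\cdot)\rangle,\qquad B(F)=\|G_+\|_{L^2(I_+)}+\|G_-\|_{L^2(I_-)},
$$

$$
D(F)^2=\int\big(\varrho(\xi)^2+\langle\xi\rangle^{-2}\big)\langle\xi\rangle^{-2\sigma}|\hat F(\xi)|^2\,d\xi.
$$

The functions $G_\pm$ are the profiles of the two waves emitted by $F$. Up to the margin $\eta$, the intervals $I_\pm$ label the rays that cross the whole segment during $(0,T)$.

**Proposition 6.1.** *For each $\eta>0$ there is $C$ such that*

$$
\|F\|_{H^{-\sigma}}\le C\big(B(F)+D(F)\big)\qquad\text{for all }F\in C_c^\infty(0,\ell).\tag{6.2}
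$$

*Proof. Step 1: a solution on the line.* For $0\le t\le T$, put

$$
Y_\pm(t,x)=\frac12\int_0^tF\big(x\mp(t-s)\big)\,dm(s),
$$

where the Stieltjes integral is defined by integration by parts. The function $P=Y_++Y_--m(t)F$ equals

$$
-\frac{m(0)}2\big[F(x-t)+F(x+t)\big]+\frac12\int_0^tm(s)\big[F'(x+t-s)-F'(x-t+s)\big]\,ds.
$$

By d'Alembert's formula, $P$ is $C^2$ in $t$ and smooth in $x$, and $P_{tt}-P_{xx}=mF''$. Since $F$ is supported in $(0,\ell)$,

$$
(Y_+,Y_-)=(0,\,G_-(x+t))\ \text{ for }x\le0,\qquad(Y_+,Y_-)=(G_+(x-t),\,0)\ \text{ for }x\ge\ell.
$$

Take a smooth $\psi_+$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta,\infty)$, and let $\psi_-(y)=\psi_+(\ell-y)$. Subtract two travelling waves by setting

$$
Z=Y_++Y_--(\psi_+G_+)(x-t)-(\psi_-G_-)(x+t).
$$

Then $Z-mF$ solves the same equation as $P$. For $x\ge\ell$ we have $Z=((1-\psi_+)G_+)(x-t)$, and for $x\le0$ we have $Z=((1-\psi_-)G_-)(x+t)$. Thus

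$$
\|Z(t)\|_{L^2(\mathbb R\setminus(0,\ell))}\le CB(F),\qquad0\le t\le T.\tag{6.3}
$$

The Fourier transform of $Y_\pm(t,\cdot)$ has modulus $\frac12|\hat F(\xi)||E_\xi(t)|$, where $E_\xi(t)=\int_0^te^{-i\xi s}dm(s)$. On $(0,T)$ we have $E_\xi=\mathbf 1_{(0,T)}*(e^{-i\xi\cdot}n)$. Plancherel's theorem then gives $\|E_\xi\|_{L^2(0,T)}\le C\varrho(\xi)$. Also $|\hat G_\pm|=\frac12|\hat n||\hat F|$, and $Y_\pm(0,\cdot)=0$. Using (6.1), we conclude that

$$
\|Z\|_{L^2(0,T;H^{-\sigma})}+\|Z(0)\|_{H^{-\sigma}}+\|F\|_{H^{-2}}\le CD(F).\tag{6.4}
$$

*Step 2: a solution of the adjoint system.* Take $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ near $[0,\ell]$, and a real $\kappa\in C_c^\infty(\mathbb R^{d-1})$ with $\int\kappa^2=1$. Choose them so that $\chi(x)\kappa(x')$ is supported in $\Omega\setminus\overline\omega$. If $d=1$, take $\kappa=1$. For $0\le s\le2$,

$$
|\chi\kappa\varphi|_{-s}\le C\|\varphi\|_{H^{-s}}\quad(\varphi\in H^{-s}),\qquad\|F\|_{H^{-s}}\le C|\kappa F|_{-s}.\tag{6.5}
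$$

Indeed, $v\mapsto\chi\int\kappa v\,dx'$ maps $\mathcal H_s$ boundedly into $H^s$, and $\varphi\mapsto\chi\kappa\varphi$ maps $H^s$ boundedly into $\mathcal H_s$. This is clear for $s=0$ and $s=2$, and follows for the other values by interpolation. Duality gives (6.5).

Put $f=\kappa F$, $q=Af$ and $\tilde p=\chi\kappa Z-mf$. A direct computation gives

$$
\tilde p_{tt}+A\tilde p+mq=\mathcal R:=-\kappa\big(2(\chi'Z)_x-\chi''Z\big)-\chi Z\,\Delta_{x'}\kappa.
$$

By (6.3)–(6.5), $\|\mathcal R\|_{-1}+\|\chi\kappa Z\|_{-1}\le C(B(F)+D(F))$. Let $r$ solve

$$
r_{tt}+Ar+\mathcal Kr=(\mathcal Km)f-\mathcal R-\mathcal K(\chi\kappa Z),\qquad r(T)=r_t(T)=0.
$$

Then $p=\tilde p+r$ solves (3.1), and Lemma 4.1 gives

$$
\max_te_0(r;t)\le\varepsilon|f|_{-\sigma}+C_\varepsilon\big(B(F)+D(F)\big).
$$

Since $\tilde p=0$ on $\omega$, inequality (3.2) yields $|p(0)|_{-\sigma}\le C\|r\|_0$. Finally, $m(0)f=\chi\kappa Z(0)+r(0)-p(0)$, so

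$$
|m(0)|\,|f|_{-\sigma}\le C\varepsilon|f|_{-\sigma}+C_\varepsilon\big(B(F)+D(F)\big).
$$

As $m(0)\ne0$, we may take $\varepsilon$ small and conclude by (6.5). ∎

We record a consequence. Let $N_k\to+\infty$ and $F_k=e^{iN_kx}g_k$, where the $g_k\in C_c^\infty(0,\ell)$ are bounded in every $C^j$ and $\inf_k\|g_k\|_{L^2}>0$. The inequality

$$
\|F\|_{L^2}^2\le\|F\|_{H^{-\sigma}}\|F\|_{H^\sigma}\tag{6.6}
$$

gives $\|F_k\|_{H^{-\sigma}}\ge cN_k^{-\sigma}$. By (6.1), $D(F_k)\le CN_k^{-\sigma}(\varrho(N_k)+N_k^{-1})$. Hence (6.2) implies

$$
\liminf_{k\to\infty}\big(N_k^\sigma B(F_k)+\varrho(N_k)\big)>0.\tag{6.7}
$$

Below we take $\eta<\ell/5$ and a nonzero $g\in C_c^\infty(2\eta,\ell-2\eta)$, and we write $g^N=e^{iNx}g$. For $y\in I_\pm$, the function $s\mapsto g^N(y\pm s)$ is supported in $[\eta,T-2\eta]$.

### 6.2. The lower bounds on the singularity

*Proof of i).* Put $d_h=\mathbf 1_{(h,T-h)}\delta_h^2m$. Suppose that $\|d_h\|_{L^2}^2=o(h^{1+2\sigma})$ along a sequence $h\to0$. For $h<\eta$ and $N\in[1/h,2/h]$, let

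$$
F_{N,h}=\delta_h^2g^N=e^{iNx}\big((2\cos Nh-2)g+O(h)\big).
$$

The remainder is $O(h)$ in every $C^j$, so these functions are admissible in (6.7).

Moving the second difference onto $m$, we find

$$
G_\pm(y)=\mp\frac12\int d_h(s)\,(g^N)'(y\pm s)\,ds\qquad\text{for }y\in I_\pm.
$$

Thus

$$
B(F_{N,h})^2\le CN^2\int|\hat d_h(\tau)|^2\langle\tau-N\rangle^2|\hat g(\tau-N)|^2\,d\tau.
$$

Averaging in $N$ gives

$$
h\int_{1/h}^{2/h}N^{2\sigma}B(F_{N,h})^2\,dN\le Ch^{-1-2\sigma}\|d_h\|^2_{L^2}\to0.\tag{6.8}
$$

Since $m$ is continuous, $\|\delta_h^2m\|^2_{L^2(\mathbb R)}=\|d_h\|^2_{L^2}+o(h)=o(h)$. The Fourier transform of $\delta_h^2m$ has modulus $4\sin^2(h\tau/2)|\hat n(\tau)|/|\tau|$. On $J_h=[1/(2h),3/h]$ this is at least $ch|\hat n(\tau)|$. Hence $h\int_{J_h}|\hat n|^2\to0$.

For $\tau\notin J_h$ and $N\in[1/h,2/h]$, we have $|\tau-N|\ge(|\tau|+1/h)/4$. Therefore

$$
h\int_{1/h}^{2/h}\varrho(N)^2\,dN\le\pi h\int_{J_h}|\hat n|^2\,d\tau+16\int\frac{|\hat n(\tau)|^2}{(|\tau|+1/h)^2}\,d\tau\to0.\tag{6.9}
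$$

The last integral tends to zero by dominated convergence, because $n\in H^{-1}$.

By (6.8) and (6.9), we can choose $N=N(h)\in[1/h,2/h]$ so that $N^\sigma B(F_{N,h})+\varrho(N)\to0$. This contradicts (6.7).

Finally, suppose $m\in H^{1/2+\sigma}(0,T)$, and take an extension $m_1\in H^{1/2+\sigma}(\mathbb R)$. By dominated convergence,

$$
\|d_h\|_{L^2}^2\le C\int\min\{1,h^4\tau^4\}|\hat m_1(\tau)|^2\,d\tau=o(h^{1+2\sigma}),
$$

which has just been excluded. ∎

*Proof of ii).* Take $F_N=N^{-1}(g^N)'=e^{iNx}(ig+g'/N)$. By (K1),

$$
G_\pm(y)=\mp\frac1{2N}\big\langle b+\mu,\,g^N(y\pm\cdot)\big\rangle\qquad\text{for }y\in I_\pm.\tag{6.10}
$$

The function $a(\tau)=\langle\tau\rangle^{\sigma-1}|\hat\mu(\tau)|$ is even and bounded. For $N\ge1$, (6.10) gives

$$
N^{2\sigma}B(F_N)^2\le C\int\big(|\hat b(\tau)|^2+a(\tau)^2\big)\langle\tau-N\rangle^2|\hat g(\tau-N)|^2\,d\tau.
$$

Moreover, $n'=b+\mu+m'(0)\delta_0-m'(T)\delta_T$ on $\mathbb R$, with one-sided derivatives taken inside $[0,T]$. So $|\hat n(\tau)|\le C(a(\tau)+\langle\tau\rangle^{-1})$.

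If (K2) fails, there are $N_k\ge k$ such that $a<1/k$ on $[N_k-k,N_k+k]$. Since $\hat b$ vanishes at infinity, dominated convergence gives $N_k^\sigma B(F_{N_k})+\varrho(N_k)\to0$. This contradicts (6.7). ∎

### 6.3. The lower bounds on the time

In both iii) and iv) we have $n\in L^1$. Hence $\hat n$ and $\varrho$ are bounded and vanish at infinity.

*Proof of iii).* We count degrees of freedom, in the spirit of [12]. Suppose that $T<3\ell/2$. We can then choose $\eta,\varepsilon>0$, a length $\ell'\in(0,\ell)$, and $L>\max\{T-\ell+\eta,0\}$ such that

$$
2(1+\varepsilon)L<(1-\varepsilon)\ell'.
$$

Take $\chi_0\in C_c^\infty(0,\ell)$ equal to $1$ on an interval of length $\ell'$. Take smooth functions $\chi_\pm$ equal to $1$ on $I_\pm$ and supported in intervals of length $L$.

Let $\Sigma_N=\{\varepsilon N\le|\tau|\le N\}$ and $\tau_j=2\pi j/\ell'$. Consider the functions

$$
F(x)=\chi_0(x)\sum_{\tau_j\in\Sigma_N}c_je^{i\tau_jx}.
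$$

They satisfy $\|F\|^2_{L^2}\ge\ell'\sum|c_j|^2$, and they form a space of dimension $(1-\varepsilon)\ell'N/\pi+O(1)$. Impose, for both signs, the conditions

$$
\widehat{\chi_\pm G_\pm}(2\pi k/L)=0\qquad\text{for all integers }k\text{ with }|2\pi k/L|\le(1+\varepsilon)N.
$$

There are $2(1+\varepsilon)LN/\pi+O(1)$ of these linear conditions. So for large $N$ they have a solution $F$ with $\|F\|_{L^2}=1$.

For this solution, $\sum|c_j|\le C\sqrt N$. Since $\hat n$ is bounded, for every $J$ we have

$$
|\hat F(\tau)|+|\widehat{\chi_\pm G_\pm}(\tau)|\le C_J\sqrt N\,\langle\operatorname{dist}(\tau,\Sigma_N)\rangle^{-J}.
$$

By Parseval's identity on intervals of length $L$, the quantity $B(F)$ decays faster than any power of $N$. The same is true of every polynomially weighted $L^2$ norm of $\hat F$ outside $\{\varepsilon N/2\le|\tau|\le2N\}$.

It follows that $D(F)=o(N^{-\sigma})$ and $\|F\|_{H^\sigma}\le CN^\sigma$. By (6.6), $\|F\|_{H^{-\sigma}}\ge cN^{-\sigma}$. This contradicts (6.2). ∎

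*Proof of iv).* Put $t^*=T-t_*$. Then

$$
I_++t_*=[\ell-t^*,\,t_*+\eta],\qquad I_--t_*=[\ell-t_*-\eta,\,t^*].
$$

If $\max\{t_*,t^*\}<\ell$, choose a point strictly between these two numbers. If $\min\{t_*,t^*\}<\ell/2$, choose the point $\ell/2$. In either case, for small $\eta$, the point lies in $(2\eta,\ell-2\eta)$ and in neither interval.

Take $g$ supported close to this point. The contribution of $\mu=c\,\delta_{t_*}$ to (6.10) then vanishes on $I_\pm$, and only $b$ remains. So $N^\sigma B(F_N)\to0$. Since also $\varrho(N)\to0$, this contradicts (6.7). ∎

## 7. Further comments and open problems

- Some assumption such as $m(0)\ne0$ is needed in Theorem 3.2. If (GC) holds, $T>T_0$, and $M(t,s)=0$ for $s\le T_0$, one can stop the wave before any memory is recorded. The hypotheses of [13] include $m(0)\ne0$.

- For convolution kernels, (1.2) does not in general keep the solution at rest after time $T$. We claim permanent rest only for kernels that do not depend on $t$, or more generally for those with the factorization property of [13, Section 2].

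- Assume (GC), (K1), (3.3), $m(0)\ne0$, and that $\omega$ is not dense. Then our theorems show that (K2) is necessary and sufficient for $\sigma$-controllability. We have no such criterion for kernels that are singular throughout $(0,T)$.

- Theorem 3.2 iii) uses straight segments and absolutely continuous $m$. It would be interesting to extend it to reflected rays, and to decide whether a rougher kernel can shorten the time.

- We have treated $0\le\sigma\le1$. It is natural to ask whether the threshold $1/2+\sigma$ persists for $\sigma>1$. In that range Lemma 4.1 no longer makes the memory term negligible.

## 8. Appendix: Two technical proofs

### 8.1. Proof of Proposition 3.1

Let $y$ solve (1.1) and let $p$ solve (3.1). Integration by parts and Fubini's theorem give, with bilinear pairings,

$$
\langle p(T),y_t(T)\rangle-\langle p_t(T),y(T)\rangle-\Big\langle q,\int_0^Tmy\,dt\Big\rangle=\langle p(0),y_1\rangle-\langle p_t(0),y_0\rangle+\int_0^T\!\!\int_\omega pu\,dx\,dt.
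$$

Write

$$
\Big(y_t(T),\,-y(T),\,-\int_0^Tmy\,dt\Big)=\mathcal S(y_0,y_1)+\mathcal Lu.
$$

The operators $\mathcal S$ and $\mathcal L$ are bounded from $\mathcal H_{1+\sigma}\times\mathcal H_\sigma$ and from $L^2((0,T)\times\omega)$, respectively, into $\mathcal H_0\times\mathcal H_1\times\mathcal H_0$. Controllability means that $\operatorname{Ran}\mathcal S\subset\operatorname{Ran}\mathcal L$. By Douglas's theorem [7], this is equivalent to $\|\mathcal S^*\cdot\|\le C\|\mathcal L^*\cdot\|$. By the identity above, that inequality is (3.2). ∎

### 8.2. Proof of Lemma 4.1

Let $r^0$ solve $r^0_{tt}+Ar^0=a(t)f$ with zero Cauchy data at $T$, and put

$$
\gamma(\xi)=\max_{t,\pm}\Big|\int_t^Ta(s)e^{\pm i\xi s}\,ds\Big|.
$$

This function is bounded. It tends to $0$ as $\xi\to\infty$, as one sees by approximating $a$ in $L^1$ by $C^1$ functions. Duhamel's formula on each eigenspace gives

$$
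e_0(r^0;t)\le C|\gamma(\Lambda)f|_{-1}\le\varepsilon|f|_{-1}+C_\varepsilon|f|_{-2}.
$$

The difference $r-r^0$ solves the wave equation with source $\Theta-\mathcal Kr$ and zero data at $T$. Hence

$$
e_0(r;t)\le e_0(r^0;t)+C\|\Theta\|_{-1}+C\int_t^Te_0(r;s)\,ds.
$$

Gronwall's inequality completes the proof, after renaming $\varepsilon$. ∎
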